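\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathtools}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{Exact Low-Power Capacity and Refined High-Power Asymptotics of Channels with Additive White Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the additive white Cauchy noise (AWCN) channel under an average power constraint is studied as a function of $\gamma$, the input power divided by the squared noise scale. In the high-power regime, where the bounds of Pang and Zhang differ by about $0.48$ nats, the capacity is determined up to an error $O(\gamma^{-1}(\log\gamma)^{-1/2})$. The rate loss of Gaussian input is shown to be asymptotic to $\frac{\pi}{3}\gamma^{-1/2}(\log\gamma)^{-3/2}$. In the low-power regime, the capacity is found in closed form: antipodal input is exactly optimal if and only if $\gamma\le\gamma^*\approx0.377$. For a vector receiver with independent noise in each branch, the high-power gain over a single unit-gain branch is identified. It equals $(|h_1|+|h_2|)^2$ for two branches with gains $h_1,h_2$, and linear combining cannot attain it when at least two gains are nonzero.
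\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} additive white Cauchy noise (AWCN) channel adds to each real input symbol an independent centered Cauchy variable of scale $\lambda$. We study its capacity when the average input power is at most $P$. The capacity depends only on $\gamma=P/\lambda^2$, and we denote it by $C(\gamma)$, in nats per channel use.

The Cauchy law is the symmetric alpha-stable law of index one, and is a standard model for impulsive noise \cite{Nikias95}. Its variance is infinite, so the usual converse, which compares the output with a Gaussian variable of equal variance, gives no information.

In \cite{Verdu90}, the slope of $C(\gamma)$ at zero is shown to be $1/4$. In \cite{Fahs14}, the capacity is found under a logarithmic cost in place of the power constraint; see also \cite{Verdu23}. In \cite{Fahs18}, optimal inputs under a power constraint are shown to have bounded support when the noise has polynomial tails. In \cite{Qi}, the entropy power inequality (EPI) and duality give asymptotically tight bounds for a mixed Gaussian-impulsive noise model. In \cite{Lee26}, a high-power expansion is obtained for a family of finite-variance noises that has the Cauchy law as a limit. That expansion does not cover the limit itself.

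The closest work is that of Pang and Zhang \cite{Pang25}, who prove that
\begin{equation}\label{eq:PZ}
\frac12\log\Big(1+\frac{e\gamma}{8\pi}\Big)\le C(\gamma)\le\min\Big\{\frac12\E\log(1+\gamma V^2),\ \frac\gamma4\Big\},\qquad V\sim\mathcal N(0,1).
\end{equation}
The gap in (\ref{eq:PZ}) tends to about $0.48$ nats as $\gamma\to\infty$. They also show that antipodal input is optimal to first order as $\gamma\to0$. For a vector receiver, they leave open the value of the power gain at high power, and whether linear combining attains it.

At high power, we reduce the uncertainty in the capacity from a constant to $o(1/\gamma)$. Theorem~\ref{thm:high} states that
\begin{equation}\label{eq:intro}
C(\gamma)=\frac12\log\frac{e\gamma}{8\pi}+\frac{F(T)}{\sqrt\gamma}-\frac{T^2+2}{\pi^2\gamma}+O\Big(\frac1{\gamma\sqrt{\log\gamma}}\Big),
\end{equation}
where $T\sim\sqrt{\log\gamma}$ and $F(T)\sim2T/\pi$ are defined through Dawson's integral. The second term contains every correction of order $\gamma^{-1/2}$ times a power of $\log\gamma$. This precision separates the capacity from the rate of Gaussian input, which falls short by $(\frac\pi3+o(1))\gamma^{-1/2}(\log\gamma)^{-3/2}$ (Theorem~\ref{thm:gauss}).

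At low power, we replace first-order optimality by an identity. Theorem~\ref{thm:low} states that
\[
C(\gamma)=\log\frac{2\sqrt{1+\gamma}}{1+\sqrt{1+\gamma}}\quad\text{if and only if}\quad\gamma\le\gamma^*\approx0.377 .
\]
For intermediate $\gamma$ we do not determine the capacity, but we note a closed-form upper bound that is below the one in (\ref{eq:PZ}) for every $\gamma>0$.

Finally, Theorem~\ref{thm:vec} answers both questions on the vector receiver. We express the high-power gain over a single unit-gain branch as a conditional entropy of the noise. If the gain vector $\underline h$ has at least two nonzero entries, this gain is larger than $\|\underline h\|^2$ and at most $(4\pi/e)\|\underline h\|^2$, and linear combining does not attain it.

\section{Capacity Bounds and Asymptotics}

After scaling, the channel is
\begin{equation}
Y=X+Z,\qquad C(\gamma)=\sup_{\E[X^2]\le\gamma}I(X;Y),
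\end{equation}
where $Z$ is independent of $X$ and has density $f_1$, with $f_t(z)=t/(\pi(t^2+z^2))$. The output density is bounded and has a finite logarithmic moment, so $h(Y)$ is finite.

Let $S_t$ denote convolution with $f_t$. We use the following standard facts \cite{Verdu23,SteinWeiss}. First, $h(f_t)=\log(4\pi t)$ and $S_tS_{t'}=S_{t+t'}$. Second, $f_t$ is the Poisson kernel of the upper half-plane. Thus, if $\zeta$ is continuous and grows at most logarithmically, $S_t\zeta(x)$ is harmonic in $(x,t)$ and tends to $\zeta(x)$ as $t\to0$. Third,
\begin{equation}\label{eq:poisson}
\E\log\big((x+Z)^2+b^2\big)=\log\big(x^2+(b+1)^2\big),\qquad b>0.
\end{equation}

\subsection{Capacity Bounds}

Our scalar converses use the duality method (see, e.g., \cite{Lapidoth03}). For a test density $p$ and the true output density $p_Y$,
\begin{equation}\label{eq:dual}
I(X;Y)=\E\big[D(f_1(\cdot-X)\|p)\big]-D(p_Y\|p),
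\end{equation}
whenever the first term is finite.

Put $s=\sqrt{1+\gamma}$ and take the Cauchy test density $p=f_s$, as suggested by the logarithmic-cost problem \cite{Fahs14}. By (\ref{eq:poisson}), $D(f_1(\cdot-x)\|f_s)=\log\frac{x^2+(1+s)^2}{4s}$. Jensen's inequality gives
\begin{equation}\label{eq:simple}
C(\gamma)\le\log\frac{1+\sqrt{1+\gamma}}2 .
\end{equation}
The right side is less than $\gamma/4$. It also equals $\frac12\E\log(1+\gamma\sin^2\Theta)$, with $\Theta$ uniform on $[0,2\pi]$. In polar coordinates $V=R\sin\Theta$, where $R$ is independent of $\Theta$ and $\E\log R^2=\log2-0.577\ldots>0$. Since $\log(1+ce^x)$ is convex and increasing in $x$ for $c>0$, Jensen's inequality shows that the bound (\ref{eq:simple}) is also less than $\frac12\E\log(1+\gamma V^2)$.

For large $\gamma$ we use a Lagrangian form of the capacity. Let $\phi$ be the standard normal density, put $\eps=\gamma^{-1/2}$, and define
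\begin{equation}
g(\eps)=\sup_\nu\Big\{h(S_\eps\nu)+\int\log\phi\,d\nu\Big\},
\end{equation}
where $\nu$ ranges over probability laws with finite second moment. The choice $\nu=\phi$ shows that $g\ge0$.

We have $C(\gamma)=H(1)-\log(4\pi\eps)$, where $H(b)=\sup_{\E[X^2]\le b}h(X+\eps Z)$. The function $H$ is finite, concave, nondecreasing and unbounded, so it has a supporting line of positive slope at $b=1$. Hence
\[
H(1)=\inf_{\rho>0}\sup_X\Big\{h(X+\eps Z)-\frac{\rho^2}2\big(\E[X^2]-1\big)\Big\}.
\]
Taking $\rho X$ as the new input, we obtain
\begin{equation}\label{eq:lagrange}
C(\gamma)=\frac12\log\frac{e\gamma}{8\pi}+\inf_{\rho>0}\Big\{\frac{\rho^2-1}2-\log\rho+g(\rho\eps)\Big\}.
\end{equation}

\subsection{High-Power Regime}\label{sec:high}

We now prove (\ref{eq:intro}), by finding matching bounds on $g$ and inserting them in (\ref{eq:lagrange}). Define the rescaled Dawson integral $M$ and the even function $K$ by
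\begin{equation}\label{eq:MK}
M(y)=\frac{e^{-y^2/2}}\pi\int_0^ye^{x^2/2}dx=\frac1\pi\int_0^\infty e^{-\xi^2/2}\sin(\xi y)\,d\xi,\qquad K=-M'=yM-\frac1\pi .
\end{equation}
The Fourier transform of $K$ is $-|\xi|e^{-\xi^2/2}$. Therefore $\int K=0$ and $\partial_tS_t\phi=S_tK$. As $y\to\infty$,
\begin{equation}\label{eq:dawson}
\pi M(y)\sim\frac1y+\frac1{y^3}+\frac3{y^5}+\cdots,\qquad\pi K(y)\sim\frac1{y^2}+\frac3{y^4}+\frac{15}{y^6}+\cdots .
\end{equation}
These classical asymptotic series \cite[Ch.~7]{AS} may be differentiated term by term, because $M'=1/\pi-yM$.

Since $(K/\phi)'=M/\phi$, the ratio $K/\phi$ increases on $[0,\infty)$ from a negative value to infinity. So there is a unique $T>0$ with
\begin{equation}\label{eq:T}
\phi(T)=\eps K(T),\qquad\eps=\gamma^{-1/2}.
\end{equation}
With $Q(T)=\int_T^\infty\phi$, let
\begin{equation}\label{eq:F}
F(T)=\frac{2T}\pi-2\int_T^\infty\frac{M(y)K'(y)}{K(y)}\,dy-\frac{2K(T)Q(T)}{\phi(T)} .
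\end{equation}

In the rest of this subsection $\eps$ is sufficiently small, implied constants are absolute, and integrals without limits are over $\mathbb R$. By (\ref{eq:dawson}) and (\ref{eq:T}), $T^2\sim2\log(1/\eps)$, $\phi(T)=O(\eps/T^2)$ and $Q(T)=O(\eps/T^3)$. In particular, $\eps^3T^n=o(\eps^2/T)$ for every fixed $n$.

\subsubsection{Construction}
The motivation resembles water-filling. A Gaussian input produces approximately the output density $\phi+\eps K$. The transmitter can cancel the term $\eps K$ where $\phi$ dominates, but it cannot remove the heavy tail. We therefore define
\begin{gather*}
q=\max\{\phi,\eps K\},\qquad\psi=\min\{\phi,\eps K\},\qquad\nu_0=q-\eps K=\phi-\psi,\\
v=-\log q,\qquad w=S_\eps v-v .
\end{gather*}
Thus $q=\phi$ on $[-T,T]$ and $q=\eps K$ outside. The function $\nu_0$ is nonnegative and vanishes outside $[-T,T]$. Both $q$ and $\nu_0$ have integral $1+m$, where
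\begin{equation}\label{eq:m}
m=2\eps M(T)-2Q(T)=\frac{2\eps}{\pi T}+O(\eps T^{-3}).
\end{equation}

For $|y|<T$ we have $v'(y)=y$. For $|y|>T$ we have $v'=-K'/K=2/y+O(|y|^{-3})$ and $v''=-2/y^2+O(y^{-4})<0$. At $\pm T$ the derivative $v'$ jumps downward. So, as a measure, $v''$ is Lebesgue measure on $(-T,T)$ minus a positive measure of mass $2T$ on $\{|y|\ge T\}$. In particular, $S_tv''\le1$ for all $t>0$.

Integration by parts, with $yM=K+1/\pi$, gives
\begin{equation}\label{eq:A}
A\coloneqq\int Kv=2\int_0^\infty Mv'=\frac{2T}\pi-2M(T)-2\int_T^\infty\frac{MK'}K=\frac2\pi\Big(T+\frac1T\Big)+O(T^{-3}).
\end{equation}
Comparing (\ref{eq:F}), (\ref{eq:m}) and (\ref{eq:A}), we see that
\begin{equation}\label{eq:g0}
g_0(\eps)\coloneqq\eps F(T)=\eps A+m .
\end{equation}

\subsubsection{The output produced by $\nu_0$}
Let $\omega(y)=1/(1+y^2)$. If $\zeta$ is Lipschitz and $|\zeta|,|\zeta'|\le b\,\omega$ for a constant $b$, then
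\begin{equation}\label{eq:lip}
|S_t\zeta-\zeta|=O(b\eps T^2\omega),\qquad0<t\le\eps .
\end{equation}
To see this, split the convolution at $|z|=1$. For $|z|\le1$, use $|\zeta(y+z)-\zeta(y)|=O(b|z|\omega(y))$ and $\int_{-1}^1|z|f_t(z)dz=O(\eps\log(1/\eps))$. For $|z|>1$, use $f_t(z)\le t\omega(z)$ and $\omega*\omega=O(\omega)$.

Applying (\ref{eq:lip}) to $K$ gives
\begin{equation}\label{eq:r0}
r_0\coloneqq S_\eps\phi-\phi-\eps K=\int_0^\eps(S_tK-K)\,dt=O(\eps^2T^2\omega).
\end{equation}
It also applies to $\psi$ with $b=O(\eps T)$. Indeed, $\psi=\eps K$ on $[-T,T]$ and $\psi=\phi$ outside, while $y(1+y^2)\phi(y)$ decreases for $y\ge T$. Since $q+\psi=\phi+\eps K$, we get
\[
r\coloneqq S_\eps\nu_0-q=r_0-(S_\eps\psi-\psi)=O(\eps^2T^3\omega).
\]
Moreover, $q\ge c\eps\omega$ for an absolute constant $c>0$. This follows from (\ref{eq:dawson}) for $|y|\ge T$. It extends to $|y|<T$ because the minimum of $(1+y^2)\phi(y)$ on $[0,T]$ is at $T$. Consequently,
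\begin{equation}\label{eq:chi}
\int r^2/q=O(\eps^3T^6).
\end{equation}

\subsubsection{Estimates of $w$}
The formulas for $v'$ show that $|v(x+z)-v(x)|$ is at most $T|z|$, and also at most $T^2+O(\log(1+|z|))$. Using the first bound for $|z|\le1$ and the second for $|z|>1$, we obtain
\begin{equation}\label{eq:wsup}
\|w\|_\infty=O(\eps T^3).
\end{equation}

We also need the shape of $w$. Let $\mathcal H\zeta(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\zeta(y)}{y-x}dy$. Up to sign this is the Hilbert transform, an isometry of $L^2$ that commutes with the contraction $S_t$. Since $v'\in L^2$, integration by parts and the conjugate Poisson formula \cite{SteinWeiss} give
\[
\partial_tS_tv(x)=\frac1\pi\int\frac{(y-x)v'(y)}{(y-x)^2+t^2}\,dy=S_t\mathcal Hv'(x).
\]
Hence $w=\int_0^\eps S_t\mathcal Hv'\,dt$.

Let $a(y)=y\mathbf 1\{|y|<T\}$. Then $\|a\|_2=O(T^{3/2})$, $\|v'-a\|_2=O(T^{-1/2})$, and
\begin{equation}\label{eq:Omega}
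\Omega(x)\coloneqq\mathcal Ha(x)=\frac1\pi\Big(2T-x\log\Big|\frac{T+x}{T-x}\Big|\Big).
\end{equation}
As $a$ is bounded by $T$ and has total variation $4T$, we have $\|a(\cdot+z)-a\|_2^2\le8T^2|z|$. Thus $\|S_ta-a\|_2=O(T\sqrt t)$, and Minkowski's inequality yields
\begin{equation}\label{eq:wL2}
\|w\|_2=O(\eps T^{3/2}),\qquad\|w-\eps\Omega\|_2=O(\eps T^{-1/2}).
\end{equation}

We now evaluate the integrals of $w$ against $\phi$, $K$ and $q-\phi$. Put $U(t)=\int vS_t\phi$, so that $U'(t)=\int vS_tK=\int KS_tv$ and $U'(0)=A$. By harmonicity, $U''(t)$ is the integral of $-S_t\phi$ against the measure $v''$. This measure has total variation $4T$, and the integral of $\phi$ against it is $1+O(\eps)$. Also $\|S_t\phi-\phi\|_\infty\le t\|K\|_\infty$. So $U''(t)=-1+O(\eps T)$ for $0<t\le\eps$, and
\begin{align}
\int\phi w&=U(\eps)-U(0)=\eps A-\frac{\eps^2}2+O(\eps^3T),\label{eq:phiw}\\
\eps\int Kw&=\eps\big(U'(\eps)-U'(0)\big)=-\eps^2+O(\eps^3T).\label{eq:Kw}
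\end{align}

Next, $q-\phi=(\eps K-\phi)\mathbf 1\{|y|>T\}$. By (\ref{eq:dawson}) and the bound $\int_T^\infty\phi^2\le\phi(T)Q(T)$, its $L^2$ distance from $\frac\eps{\pi y^2}\mathbf 1\{|y|>T\}$ is $O(\eps T^{-5/2})$. The latter function has $L^2$ norm $O(\eps T^{-3/2})$. The Cauchy--Schwarz inequality, (\ref{eq:wL2}), and the substitution $x=T/y$ give
\begin{align}
\int(q-\phi)w&=\frac{2\eps^2}\pi\int_T^\infty\frac{\Omega(y)}{y^2}\,dy+O(\eps^2/T)\nonumber\\
&=\frac{2\eps^2}{\pi^2}\Big(2-\int_0^1\log\frac{1+x}{1-x}\,\frac{dx}x\Big)+O(\eps^2/T)=\Big(\frac4{\pi^2}-\frac12\Big)\eps^2+O(\eps^2/T),\label{eq:tailw}
\end{align}
since the last integral equals $\pi^2/4$.

Combining (\ref{eq:phiw})--(\ref{eq:tailw}), we find $\int\nu_0w=\eps A+4\eps^2/\pi^2+O(\eps^2/T)$. By (\ref{eq:m}) and (\ref{eq:A}), $\eps Am=4\eps^2/\pi^2+O(\eps^2/T^2)$. The two terms $4\eps^2/\pi^2$ cancel on division by $1+m$, so
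\begin{equation}\label{eq:gbar}
\bar g\coloneqq\log(1+m)+\frac1{1+m}\int\nu_0w=g_0(\eps)+O(\eps^2/T).
\end{equation}

Finally, let $\tilde w=w-2\eps T/\pi$. By (\ref{eq:Omega}), $\Omega(y)-2T/\pi=O(y^2/T)$ for $|y|\le T/2$. The remaining $y$ contribute $O(T^3\phi(T/2))$ to $\int\phi\,(\Omega-2T/\pi)^2$, because $\|\Omega\|_2^2=O(T^3)$. This integral is therefore $O(T^{-2})$. With (\ref{eq:wsup}) and (\ref{eq:wL2}), we conclude that
\begin{equation}\label{eq:var}
\int q\tilde w^2\le\int\phi\tilde w^2+m\|\tilde w\|_\infty^2=O(\eps^2/T).
\end{equation}

\subsubsection{Lower bound on $g$}
Take the input density $\nu=\nu_0/(1+m)$. Put $\bar q=q/(1+m)$ and $p=S_\eps\nu=(q+r)/(1+m)$. Then
\[
h(p)=\log(1+m)+\int pv-D(p\|\bar q)=\log(1+m)+\int\nu\,(v+w)-D(p\|\bar q).
\]
On the support of $\nu$ we have $v=-\log\phi$. Relative entropy is at most the chi-squared divergence, which here is at most $\int r^2/q$. By (\ref{eq:chi}),
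\begin{equation}\label{eq:glow}
g(\eps)\ge\bar g-O(\eps^3T^6).
\end{equation}

\subsubsection{Upper bound on $g$}
We use the test density proportional to $qe^w=e^{-(v-w)}$. The factor $e^w$ compensates for the smoothing by the noise. Since $\partial_t^2S_tv=-S_tv''$, at every point of $\mathbb R$ we have
\begin{equation}\label{eq:key}
S_\eps(v-w)=v-(S_{2\eps}v-2S_\eps v+v)=v+\int_0^\eps\!\!\int_0^\eps S_{t+t'}v''\,dt\,dt'\le-\log\phi+\eps^2 .
\end{equation}
The double integral converges absolutely because $|S_tv''|=O(T/t)$. The inequality uses $q\ge\phi$ and $S_tv''\le1$.

For any input law $\nu$ with finite second moment, nonnegativity of relative entropy gives
\[
h(S_\eps\nu)\le\int S_\eps(v-w)\,d\nu+\log\int qe^w .
\]
Hence $g(\eps)\le\eps^2+\log(1+m)+\log\int\bar qe^w$ by (\ref{eq:key}). From (\ref{eq:wsup}) we have $|\tilde w|\le1$, so $e^{\tilde w}\le1+\tilde w+\tilde w^2$. It follows that $\log\int\bar qe^w\le\int\bar qw+\int\bar q\tilde w^2$. Using $q=\nu_0+\eps K$, (\ref{eq:Kw}) and (\ref{eq:var}), we arrive at
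\begin{equation}\label{eq:gup}
g(\eps)\le\bar g+\eps^2+\frac\eps{1+m}\int Kw+O(\eps^2/T)=\bar g+O(\eps^2/T).
\end{equation}
Together, (\ref{eq:gbar}), (\ref{eq:glow}) and (\ref{eq:gup}) prove that
\begin{equation}\label{eq:g}
g(\eps)=g_0(\eps)+O(\eps^2/T).
\end{equation}

\subsubsection{Optimization of the multiplier}
By (\ref{eq:g0}), $g_0(\eps)=\int(\eps Kv+q)-1$. For fixed $y$, the integrand is continuous in $\eps$. It equals $\phi-\eps K\log\phi$ or $\eps K-\eps K\log(\eps K)$, and in both cases its derivative in $\eps$ is $Kv$. Thus $g_0'(\eps)=A$.

Replacing $\eps$ by $\rho\eps$ changes $v$ pointwise by at most $|\log\rho|$, and so changes $A$ by at most $\|K\|_1|\log\rho|$. For $\rho=1+\delta$ with $|\delta|\le1/2$, it follows that
\[
g_0(\rho\eps)=g_0(\eps)+\eps A\delta+O(\eps\delta^2).
\]
The expression minimized in (\ref{eq:lagrange}) is at least $\delta^2/2$ for every $\rho>0$, and it is $O(\eps T)$ at $\rho=1$. We may therefore restrict the infimum to $|\delta|=O(\sqrt{\eps T})$. By (\ref{eq:g}) applied at $\rho\eps$, the expression equals
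\[
g_0(\eps)+\eps A\delta+\big(1+O(\sqrt{\eps T})\big)\delta^2+O(\eps^2/T)
\]
uniformly in this range. The range contains $\delta=-\eps A/2$, so the infimum is $g_0(\eps)-\eps^2A^2/4+O(\eps^2/T)$. By (\ref{eq:A}), $A^2/4=(T^2+2)/\pi^2+O(T^{-2})$. We have proved the following result.

\begin{theorem}\label{thm:high}
Let $T$ and $F$ be given by (\ref{eq:MK}), (\ref{eq:T}) and (\ref{eq:F}). As $\gamma\to\infty$,
\[
C(\gamma)=\frac12\log\frac{e\gamma}{8\pi}+\frac{F(T)}{\sqrt\gamma}-\frac{T^2+2}{\pi^2\gamma}+O\Big(\frac1{\gamma\sqrt{\log\gamma}}\Big).
\]
\end{theorem}

The series (\ref{eq:dawson}) and the usual series for $Q/\phi$ allow $F$ and $T$ to be expanded to any order. With $L=\log\gamma$, the first terms are
\[
F(T)=\frac2\pi\Big(T+\frac2T+\frac5{3T^3}+O(T^{-5})\Big),\qquad T^2=L+2\log L+\log\frac\pi2+O\Big(\frac{\log L}L\Big).
\]
A coarser but elementary form of Theorem~\ref{thm:high} is therefore
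\[
C(\gamma)=\frac12\log\frac{e\gamma}{8\pi}+\frac2{\pi\sqrt\gamma}\Big[\sqrt L+\frac{\log L+2+\frac12\log\frac\pi2}{\sqrt L}+O\Big(\frac{\log^2L}{L^{3/2}}\Big)\Big].
\]

\subsection{Low-Power Regime}

The rate of antipodal input is evaluated in \cite{Pang25} from Nielsen's entropy formula for a mixture of two Cauchy laws \cite{Nielsen}. To decide when this rate is the capacity, we check the optimality condition at every input point. The method goes back to Smith \cite{Smith71}, and it is used in \cite{Sharma10} to locate transition points of the peak-limited Gaussian channel.

Let $\gamma>0$ and $s=\sqrt{1+\gamma}$. The equiprobable input $\pm\sqrt\gamma$ has output density
\[
p^*(y)=\frac{y^2+s^2}{\pi\big((y-\sqrt\gamma)^2+1\big)\big((y+\sqrt\gamma)^2+1\big)} .
\]
Apply (\ref{eq:poisson}) to each of the three quadratic factors. With $u=x^2-\gamma\ge-\gamma$ and $B=2s(1+s)$, the result is
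\begin{equation}
D(f_1(\cdot-x)\|p^*)=d(u)\coloneqq\log\frac{u^2+8u+16s^2}{4(u+B)} .
\end{equation}
The antipodal rate is $d(0)=\log\frac{2s}{1+s}$, and $d'(0)=1/(sB)>0$.

Let $\ell(u)=d(0)+d'(0)u-d(u)$. Its value at the input point $x=0$ is
\begin{equation}\label{eq:Lambda}
\ell(-\gamma)=\Lambda(s)\coloneqq\log\frac{8s(1+s)}{(s^2+3)^2}-\frac{s-1}{2s^2} .
\end{equation}
We have $\Lambda(1)=0$, $\Lambda(s)\to-\infty$ as $s\to\infty$, and
\[
\Lambda'(s)=\frac{(s-1)(6+9s+2s^2-9s^3-4s^4)}{2s^3(1+s)(s^2+3)} .
\]
The quartic factor equals $4$ at $s=1$ and decreases for $s\ge1$. Hence $\Lambda$ has exactly one zero $s^*>1$, is positive on $(1,s^*)$, and is negative beyond $s^*$. Since $\Lambda(1.17)\approx5.6\times10^{-5}$ and $\Lambda(1.18)\approx-1.1\times10^{-4}$, we have $1.17<s^*<1.18$.

Suppose first that $1<s\le s^*$. Differentiation gives
\[
\ell'(u)=\frac{u\,\kappa(u)}{sB(u+B)(u^2+8u+16s^2)},\qquad\kappa(u)=u^2+(8-2s\gamma)u+8s\big(2+4s-s^2(1+s)^2\big),
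\]
with a positive denominator. The function $2+4s-s^2(1+s)^2$ decreases for $s\ge1$ and exceeds $0.1$ at $s=1.18$, so $\kappa(0)>0$. For $u\ge-\gamma$ we also have $\kappa'(u)\ge8-2\gamma(1+s)>0$.

It follows that $\ell$ increases on $[0,\infty)$. On $[-\gamma,0]$ it either decreases, or first increases and then decreases, so its minimum there is at an endpoint. Since $\ell(0)=0$ and $\ell(-\gamma)=\Lambda(s)\ge0$, we conclude that $\ell\ge0$ on $[-\gamma,\infty)$. By (\ref{eq:dual}), every admissible input satisfies
\[
I(X;Y)\le d(0)+d'(0)\big(\E[X^2]-\gamma\big)-D(p_Y\|p^*)\le d(0).
\]
Equality requires $p_Y=p^*$. This determines the input law, because the characteristic function of $Z$ has no zeros.

Suppose next that $s>s^*$. Let $X_\eta$ equal $0$ with probability $\eta$, and otherwise equal $\pm\sqrt{\gamma/(1-\eta)}$ with equal probabilities. Its power is $\gamma$, and
\[
\E[d(X_\eta^2-\gamma)]=d(0)-\eta\Lambda(s)+O(\eta^2)>d(0)
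\]
for small $\eta>0$. Fix such an $\eta$, and mix the law of $X_\eta$, with weight $\theta$, into the antipodal law. In (\ref{eq:dual}) with $p=p^*$, the first term exceeds $d(0)$ by a positive multiple of $\theta$. The output density of $X_\eta$ is at most a constant times $p^*$, so the second term is $O(\theta^2)$ by the chi-squared bound. For small $\theta$ the rate therefore exceeds $d(0)$. This proves the following theorem.

\begin{theorem}\label{thm:low}
Let $s^*$ be the unique zero of (\ref{eq:Lambda}) in $(1,\infty)$, and let $\gamma^*=(s^*)^2-1\approx0.377$. For $0<\gamma\le\gamma^*$,
\[
C(\gamma)=\log\frac{2\sqrt{1+\gamma}}{1+\sqrt{1+\gamma}},
\]
and the equiprobable input $\pm\sqrt\gamma$ is the unique optimal input. For $\gamma>\gamma^*$, the capacity is strictly larger than this expression.
\end{theorem}

\subsection{Rate Loss of Gaussian Input}

Let $I_{\mathrm G}(\gamma)$ be the rate of $X\sim\mathcal N(0,\gamma)$, and return to the notation of Section~\ref{sec:high}. Put $p=S_\eps\phi=q+\psi+r_0$, so that $I_{\mathrm G}=\frac12\log\frac{e\gamma}{8\pi}+h(p)-h(\phi)$.

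Let $\chi(x)=(1+x)\log(1+x)-x$, which satisfies $0\le\chi(x)\le x^2$ for $x>-1$. Since $\int(q-p)=m$ and $\int pv=\int\phi\,(v+w)$,
\[
h(p)-h(\phi)=\int\phi w+m-\int\phi\log\frac q\phi-\int q\,\chi\Big(\frac{\psi+r_0}q\Big).
\]
We have $-O(\eps)\le\psi/q\le1$ and $r_0/q=O(\eps T^2)$, and $\chi$ is Lipschitz on $[-1/2,2]$. By (\ref{eq:r0}), removing $r_0$ changes the last integral by $O(\eps^2T^2)$. Then (\ref{eq:g0}), (\ref{eq:phiw}) and Theorem~\ref{thm:high} give
\begin{equation}\label{eq:loss}
C(\gamma)-I_{\mathrm G}(\gamma)=2\int_0^\infty\Big[\phi\log\frac q\phi+q\,\chi\Big(\frac\psi q\Big)\Big]dy+O(\eps^2T^2).
\end{equation}

The integral over $[0,T-1]$ is at most $\eps^2\|K\|_2^2/\phi(T-1)=O(\eps T^2e^{-T})$. For $y>T-1$, substitute $x=\eps K(y)/\phi(y)$, for which $dx/x=(M/K)\,dy$. This part of the integral becomes
\[
\eps\int_{x_0}^\infty\frac{K(y(x))^2}{M(y(x))}\,J(x)\,\frac{dx}x,\qquad
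J(x)=\begin{cases}\chi(x)/x,&x\le1,\\ (\log x)/x+\chi(1/x),&x>1,\end{cases}
\]
where $x_0$ corresponds to $y=T-1$. As $M/K\sim y$ and $y(1)=T$, we have $x_0\to0$, and $y(x)-T\to0$ for each fixed $x$. Also $K^2/M\sim1/(\pi y^3)$. Thus $T^3K^2/M$ is uniformly bounded on the range of integration and tends pointwise to $1/\pi$.

From $\chi(x)=\sum_{n\ge2}\frac{(-x)^n}{n(n-1)}$ we compute
\[
\int_0^\infty J(x)\frac{dx}x=1+\int_0^1\chi(x)\Big(\frac1{x^2}+\frac1x\Big)dx=1+\sum_{n\ge2}(-1)^n\Big(\frac1{(n-1)^2}-\frac1{n^2}\Big)=\frac{\pi^2}6 .
\]
By dominated convergence, (\ref{eq:loss}) is asymptotic to $\pi\eps/(3T^3)$. Since $T^2\sim\log\gamma$, we obtain the following.

\begin{theorem}\label{thm:gauss}
As $\gamma\to\infty$,
\[
C(\gamma)-I_{\mathrm G}(\gamma)=\frac{\pi+o(1)}{3\sqrt\gamma\,(\log\gamma)^{3/2}} .
\]
\end{theorem}

\section{The Vector Case}

Now let $\underline Y=\underline hX+\underline Z$ with $\E[X^2]\le\gamma$, where $Z_1,\dots,Z_k$ are independent with density $f_1$ and $\underline h$ is fixed and known. Denote the capacity by $C_{\underline h}(\gamma)$. Branches with zero gain can be discarded, so we assume $|h_1|\ge\dots\ge|h_k|>0$ and $k\ge2$.

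Put $N_i=Z_i/h_i$ and $\underline W=(N_2-N_1,\dots,N_k-N_1)$. The output is an invertible linear function of $(X+N_1,\underline W)$, and $X$ is independent of $(N_1,\underline W)$. Hence
\begin{equation}\label{eq:vecI}
I(X;\underline Y)=h(X+N_1|\underline W)-h(N_1|\underline W).
\end{equation}
The differences $\underline W$ are the usual ancillary statistic of a location model, and here they act as side information about the noise. Define
\begin{equation}\label{eq:G}
G(\underline h)=(4\pi)^2e^{-2h(N_1|\underline W)}=h_1^2\,e^{2I(N_1;\underline W)} .
\end{equation}
The chain rule gives
\begin{equation}\label{eq:chain}
h(N_1|\underline W)=\sum_{i=1}^k\log\frac{4\pi}{|h_i|}-h(\underline W).
\end{equation}
This is finite, because $\sum_{i\ge2}h(N_i)\le h(\underline W)\le\sum_{i\ge2}h(N_i-N_1)$.

We use the conditional EPI: if $X_1$ and $X_2$ are conditionally independent given $\underline W$, with finite conditional entropies, then
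\[
e^{2h(X_1+X_2|\underline W)}\ge e^{2h(X_1|\underline W)}+e^{2h(X_2|\underline W)} .
\]
It follows from the EPI \cite{Cover06} and the convexity of $\log(e^x+e^y)$. Applied to (\ref{eq:vecI}) with Gaussian $X$, it gives a lower bound. Dropping the conditioning in the first term of (\ref{eq:vecI}) gives $I(X;\underline Y)\le I(X;X+N_1)+I(N_1;\underline W)$. Thus, for every $\gamma>0$,
\begin{equation}\label{eq:vecbounds}
\frac12\log\Big(1+\frac{eG(\underline h)\gamma}{8\pi}\Big)\le C_{\underline h}(\gamma)\le C(h_1^2\gamma)+\frac12\log\frac{G(\underline h)}{h_1^2} .
\end{equation}
By Theorem~\ref{thm:high}, the two sides differ by $O(\sqrt{\log\gamma/\gamma})$. For noise of finite variance, the analogous limiting value of side information is discussed in \cite{Lee26}.

We next evaluate and bound $G$. For $k=2$, the difference $N_2-N_1$ is Cauchy with scale $1/|h_1|+1/|h_2|$, and (\ref{eq:chain}) gives $G=(|h_1|+|h_2|)^2$. When a branch is added,
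\[
h(N_1|\underline W,N_{k+1}-N_1)=h(N_1|\underline W)+h(N_{k+1})-h(N_{k+1}-N_1|\underline W).
\]
Applying the conditional EPI to the last term shows that $G$ increases by at least $(4\pi)^2e^{-2h(N_{k+1})}=h_{k+1}^2$.

For an upper bound, note that the conditional density of $N_1$ at $n$ is proportional to $f_{1/|h_1|}(n)\prod_{i\ge2}f_{1/|h_i|}(n+W_i)$, where $W_i=N_i-N_1$. Its score at $N_1$ is the sum of the scores of the $N_i$, which are independent and centered, with variances $h_i^2/2$. Its Fisher information therefore has mean $\|\underline h\|^2/2$. Stam's inequality \cite{Stam59} states that a smooth density with Fisher information $\mathcal J$ has entropy at least $\frac12\log(2\pi e/\mathcal J)$. With Jensen's inequality, this yields $h(N_1|\underline W)\ge\frac12\log(4\pi e/\|\underline h\|^2)$, that is, $G\le(4\pi/e)\|\underline h\|^2$.

To see that this constant is sharp, take all $h_i=1$. Let $\hat\theta_k$ be the Pitman location estimator computed from $N_1,\dots,N_k$. By equivariance, $\hat\theta_k-N_1$ is a function of $\underline W$, so
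\[
h(N_1|\underline W)=h(\hat\theta_k|\underline W)\le\frac12\log\big(2\pi e\operatorname{Var}\hat\theta_k\big).
\]
Port and Stone \cite{Port74} prove that if the noise has a finite absolute moment of some positive order, then $\hat\theta_k$ is well defined for large $k$ and $k\operatorname{Var}\hat\theta_k$ tends to the inverse Fisher information. Here that limit is $2$, and hence $G/k\to4\pi/e$.

Finally, as observed in \cite{Pang25}, a linear combiner $\underline\beta^T\underline Y$ with fixed $\underline\beta\ne0$ produces a scalar AWCN channel with parameter $\gamma(\underline\beta^T\underline h)^2/\|\underline\beta\|_1^2$. The largest value of this parameter is $h_1^2\gamma$. The best rate with linear combining is thus $C(h_1^2\gamma)$, whose asymptotics are given by Theorem~\ref{thm:high}. We collect these conclusions.

\begin{theorem}\label{thm:vec}
Fix $k\ge2$ and $|h_1|\ge\dots\ge|h_k|>0$, and let $G$ be given by (\ref{eq:G}). As $\gamma\to\infty$,
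\[
C_{\underline h}(\gamma)=\frac12\log\frac{eG(\underline h)\gamma}{8\pi}+O\Big(\sqrt{\frac{\log\gamma}\gamma}\Big).
\]
The gain satisfies
\[
\|\underline h\|^2+2|h_1h_2|\le G(\underline h)\le\frac{4\pi}e\|\underline h\|^2 .
\]
The lower bound is an equality for $k=2$, and $G/\|\underline h\|^2\to4\pi/e$ for equal gains as $k\to\infty$. As $\gamma\to\infty$, the rate loss of the best linear combiner tends to
\[
\frac12\log\frac{G(\underline h)}{h_1^2}\ge\log\Big(1+\frac{|h_2|}{|h_1|}\Big)>0 .
\]
\end{theorem}

In \cite{Pang25}, $\|\underline h\|^2$ appears as an upper limit on the power gain. That limit is measured against $\frac12\log\gamma$, whereas $G$ is measured against the single-branch AWCN capacity. The two statements are consistent, since $eG/(8\pi)\le\|\underline h\|^2/2$.

\section{Conclusion}

We have found the capacity of the power-constrained AWCN channel exactly for $\gamma\le\gamma^*$, and up to $o(1/\gamma)$ as $\gamma\to\infty$. At high power, the heavy noise tail places the capacity above the EPI bound by about $\frac2\pi\sqrt{\log\gamma/\gamma}$. In the same regime, two equal receive branches give a power gain of four, while linear combining of them gives no gain over one branch. The exact capacity and the optimal inputs for $\gamma>\gamma^*$ remain to be determined.

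\begin{thebibliography}{99}
\bibitem{Nikias95} C. L. Nikias and M. Shao, \emph{Signal Processing with Alpha-Stable Distributions and Applications}. Wiley, 1995.
\bibitem{Verdu90} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, pp. 1019--1030, 1990.
\bibitem{Fahs14} J. Fahs and I. Abou-Faycal, ``A Cauchy input achieves the capacity of a Cauchy channel under a logarithmic constraint,'' in \emph{Proc. IEEE ISIT}, 2014, pp. 3077--3081.
\bibitem{Verdu23} S. Verd\'u, ``The Cauchy distribution in information theory,'' \emph{Entropy}, vol. 25, no. 2, p. 346, 2023.
\bibitem{Fahs18} J. Fahs and I. Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018; arXiv:1602.00878.
\bibitem{Qi} T. Qi and J. Wang, ``Capacity bounds and low-complexity constellation shaping under mixed Gaussian-impulsive noise,'' arXiv:2311.08804.
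\bibitem{Lee26} Y.-C. Lee, ``Capacity scaling laws for boundary-induced drift-diffusion noise channels,'' arXiv:2602.07866, 2026.
\bibitem{Pang25} S. Pang and W. Zhang, ``Information rates of channels with additive white Cauchy noise,'' \emph{IEEE Commun. Lett.}, vol. 29, no. 1, pp. 115--119, 2025; arXiv:2411.11385.
\bibitem{SteinWeiss} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton Univ. Press, 1971.
\bibitem{Lapidoth03} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, pp. 2426--2467, 2003.
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.
\bibitem{Nielsen} F. Nielsen, ``The analytic dually flat space of the mixture family of two prescribed distinct Cauchy distributions,'' arXiv:2104.13801.
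\bibitem{Smith71} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, pp. 203--219, 1971.
\bibitem{Sharma10} N. Sharma and S. Shamai (Shitz), ``Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels,'' \emph{Probl. Inf. Transm.}, vol. 46, no. 4, pp. 283--299, 2010.
\bibitem{Cover06} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Stam59} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, pp. 101--112, 1959.
\bibitem{Port74} S. C. Port and C. J. Stone, ``Fisher information and the Pitman estimator of a location parameter,'' \emph{Ann. Statist.}, vol. 2, no. 2, pp. 225--247, 1974.
\end{thebibliography}

\end{document}
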